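# Strong convergence and fast residual decay of a projected reflected gradient method with explicit step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Maingé's viscosity version of the projected reflected gradient method for a solvable variational inequality whose operator is monotone and hemicontinuous on a Hilbert space. We give an explicit parameter rule that uses one projection and one operator value per iteration, no line search, and no constant of the operator. The iterates converge in norm to the solution $x_*$ selected by the viscosity term. If the operator is Lipschitz continuous on some neighbourhood of $x_*$, the residual of the last iterate is $O(1/n)$, with an explicit asymptotic constant governed by the local Lipschitz constant. Under the same assumption, two coupled copies of the iteration produce a sequence that converges in norm to $x_*$ with residual $o(1/n)$. The rates are asymptotic. Our general convergence theorem also contains that of Maingé.

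**Key Words and Phrases:** Variational inequality, reflected gradient method, viscosity method, adaptive step-size, strong convergence, last-iterate rate.

**Mathematics Subject Classification:** 47H05, 47J20, 65K15, 90C33.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We are concerned with the variational inequality

$$\text{find } u\in C \text{ such that } \langle Au,z-u\rangle\ge0\quad\forall z\in C. \tag{1.1}$$

We always suppose that its solution set $S$ is nonempty and that $A:H\to H$ satisfies

$$\langle Ax-Ay,x-y\rangle\ge0\quad\forall x,y\in H\quad\text{(monotonicity)},\tag{1.2a}$$

$$s\mapsto\langle A(x+sy),z\rangle\text{ is continuous}\quad\forall x,y,z\in H\quad\text{(hemicontinuity)}.\tag{1.2b}$$

**Definition 1.1.** Let $P_C$ be the metric projection onto $C$ and $N_C(x)$ the normal cone to $C$ at $x$. The *residual* of $x\in C$ is $\operatorname{Res}(x)=\operatorname{dist}(0,Ax+N_C(x))$.

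The residual vanishes exactly on $S$ and dominates $|x-P_C(x-Ax)|$.

For an $L$-Lipschitz operator, Korpelevich's method [11] solves (1.1) with two projections and two values of $A$ per iteration. Malitsky [13] halved this cost with the iteration

$$x_{n+1}=P_C\big(x_n-\lambda A(2x_n-x_{n-1})\big),\tag{1.3}$$

which converges weakly for $0<\lambda<(\sqrt2-1)/L$. This range was later extended to $\lambda<1/(2L)$; see the account in [7].

Maingé [12] added varying step-sizes and a viscosity term in the sense of Halpern [9] and Moudafi [15]. For a strict contraction $Q$ and $\delta\in(0,1)$, his method reads

$$y_n=x_n+\frac{\lambda_n}{\delta\lambda_{n-1}}(x_n-x_{n-1}),\qquad x_{n+1}=P_C\big(\alpha_nQx_n+(1-\alpha_n)x_n-\lambda_nAy_n\big).\tag{1.4}$$

His Theorem 2.1 gives convergence in norm when $A$ is globally Lipschitz, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $(\alpha_{n-1}/\alpha_n)$ is bounded and, for some $\epsilon\in(0,1)$,

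$$\begin{gathered}\lambda_n|Ay_n-Ay_{n-1}|\le\epsilon\delta(\sqrt2-1)|y_n-y_{n-1}|,\\ \lambda_n\le\lambda_{n-1}\Big(\delta+\frac{\lambda_{n-1}}{\lambda_{n-2}}\Big)^{1/2},\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n<\infty.\end{gathered}\tag{1.5}$$

No rate is given, and (1.5) is enforced either through a bound on $L$ or by a line search.

Later work has followed two directions. The first seeks explicit step-size rules with one value of $A$ per iteration, such as the golden ratio algorithm [14]. For Lipschitz operators, Shehu [18] obtains weak convergence of an adaptive reflected method, and Izuchukwu, Reich, Shehu and Taiwo [10] obtain strong convergence of an anchored one. For locally Lipschitz operators in finite dimension, Ou, Themelis and Latafat [16] prove convergence and a residual $O(n^{-1/2})$ for the best iterate. Rules of AdaGrad type [1, 8] control the gap function at averaged points.

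The second direction accelerates the residual of the last iterate. Yoon and Ryu [20] reached the worst-case optimal order $O(1/n)$ by anchoring, and Cai and Zheng [6] did so for an anchored form of (1.3). Boţ and Chenchene [2] combine fast residual decay with strong convergence; see also [3]. Boţ, Nguyen and Zong [4] obtain $o(1/n)$ together with weak convergence. These algorithms take their step-sizes from a global Lipschitz constant.

The work closest to ours is that of Sun, Zhang and Zhao [19]. In finite dimension, their restarted moving-anchor method converges for continuous operators and has rates $O(1/n)$ and $o(1/n)$ for Lipschitz ones. It needs at least two values of $A$ per iteration, and a line search when $L$ is unknown.

Our aim is to join the two directions within the iteration (1.4), letting $\delta$ vary with $n$. The resulting method is explicit and converges in norm under (1.2) alone. If $A$ is Lipschitz near the limit, the last iterate has residual $O(1/n)$, and a coupled version at twice the cost has residual $o(1/n)$. We know of no published method that attains these last-iterate rates with neither a line search nor a known Lipschitz constant. Norm convergence for non-Lipschitz operators by regularization goes back to Bruck [5]; the point here is that one rule provides both this robustness and acceleration.

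The difficulty is that the potential which yields acceleration contains $Ax_{n+1}-Ay_n$, a vector that the method never computes. We therefore update a scalar that majorizes this potential when the step-sizes are small enough, and we shorten the step when this bound is seen to fail.

## 2. The algorithm and its convergence results

### 2.1. A reflected method with two step-sizes

The viscosity term is built from a map $Q$ such that

**(C1)** $Q:C\to H$ is Lipschitz continuous with constant $\rho\in[0,1)$.

Put $F=I-Q$ and $\mu=1-\rho$, so that $F$ is $\mu$-strongly monotone and $2$-Lipschitz on $C$. By Minty's lemma,

$$S=\{u\in C:\langle Az,z-u\rangle\ge0\ \ \forall z\in C\}.$$

Thus $S$ is closed and convex, and $P_S\circ Q$ has a unique fixed point $x_*$. It is characterized by

$$x_*\in S,\qquad\langle Fx_*,u-x_*\rangle\ge0\quad\forall u\in S.\tag{2.1}$$

**Algorithm 2.1.** Take $x_{-1},x_0\in C$ and $\lambda_{-1}>0$. For $n\ge0$, with positive parameters $\tau_n,\lambda_n,\alpha_n$, set $\theta_n=\tau_n/\lambda_{n-1}$ and compute

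$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_C(x_n-\alpha_nFx_n-\lambda_nAy_n).\tag{2.2}$$

The choice $\tau_n=\lambda_n/\delta$ gives (1.4). Separating $\tau_n$ from $\lambda_n$ allows us to choose $\lambda_n$ after $Ay_n$ is known. We write

$$\dot x_{n+1}=x_{n+1}-x_n,\quad v_n=-\frac{\dot x_{n+1}}{\lambda_n},\quad\delta_n=\frac{\lambda_n}{\tau_n},\quad\varepsilon_n=\frac{\alpha_n}{\lambda_n},\quad\Delta_n=Ay_n-Ay_{n-1}.$$

Then $y_n=x_n-\tau_nv_{n-1}$, and the characterization of the projection gives

$$\xi_{n+1}:=v_n-Ay_n-\varepsilon_nFx_n\in N_C(x_{n+1}).\tag{2.3}$$

We put $\zeta_n=Ax_n+\xi_n$, so that $\operatorname{Res}(x_n)\le|\zeta_n|$.

### 2.2. Step-size rules and main results

#### 2.2.1. General rules

Let $p_n=\sqrt{\delta_n}\,|y_n-x_n|$ and $q_n=\sqrt{\delta_n}\,|x_{n+1}-y_n|$. We impose two conditions on the step-sizes.

**(R1)** The sequences $(\tau_n)$ and $(\theta_n)$ are bounded, $\lambda_n\le\tau_n$ for $n\ge0$, and $\lambda_n\theta_n\le\lambda_{n-1}(1+\theta_{n-1})$ for $n\ge1$.

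**(R2)** There are $\kappa\in[0,\sqrt2-1)$ and $\sigma_n\ge0$ with $\sum\sigma_n^2<\infty$ such that

$$\sqrt{\lambda_n\tau_n}\,|\Delta_n|\le\kappa(p_n+q_{n-1})+\sigma_n\qquad(n\ge1).$$

For the viscosity coefficients we allow two regimes.

**(V1)** $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf_n\lambda_n>0$.

**(V2)** $\alpha_n=a\lambda_n/t_n$, where $a>1/\mu$, $t_{-1}>0$, $t_n=t_{n-1}+\lambda_n$ and $t_n\to\infty$.

**Theorem 2.1.** *Assume (1.2), (C1), (R1), (R2), and either (V1) or (V2). Then the sequences $(x_n)$ and $(y_n)$ of Algorithm 2.1 converge in norm to $x_*$.*

The proof is in Section 5.1.

**Remark 2.1.** For $\tau_n=\lambda_n/\delta$ with $\delta\in(0,1]$, the conditions (1.5) imply (R1). They also imply (R2), with $\sigma_n=0$ and $\kappa=\epsilon(\sqrt2-1)$, because $\sqrt\delta\,|y_n-y_{n-1}|\le p_n+q_{n-1}$. Hence Theorem 2.1 contains [12, Theorem 2.1]. It admits $\delta=1$ and needs neither global Lipschitz continuity nor a bound on $\alpha_{n-1}/\alpha_n$.

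#### 2.2.2. An explicit rule

**Procedure ER.** Choose $\bar\lambda>0$, $\gamma\in[1/2,1)$, $a>1/\mu$ and $x_0\in C$. Put $b=1+a\mu$ and

$$x_{-1}=y_{-1}=x_0,\quad\lambda_{-1}=\tau_0=\bar\lambda,\quad t_{-1}=3+5a\bar\lambda,\quad\varepsilon_{-1}=a/t_{-1},\quad U_{-1}=1,\quad R_{-1}=0.$$

For $n\ge0$, proceed as follows.

**(i1)** Compute $y_n$ and $Ay_n$, and set

$$\lambda_n=\frac{\tau_n}{1+U_{n-1}^2\tau_n^2|\Delta_n|^2},\qquad U_n=U_{n-1}+1-\delta_n.\tag{2.4}$$

**(i2)** Set $t_n=t_{n-1}+\lambda_n$ and $\alpha_n=a\lambda_n/t_n$, and compute $x_{n+1}$ by (2.2).

**(i3)** With $\omega_n=\tau_n-\lambda_n$ and $\phi_n=(\varepsilon_n-\varepsilon_{n-1})\langle Fx_n,v_n\rangle$, let

$$\widehat R_n=(t_{n-1}/t_n)^b\big[(1+\omega_n)R_{n-1}+2\phi_n\big].\tag{2.5}$$

If $|v_n|^2\le2\widehat R_n$, set $R_n=\widehat R_n$. Otherwise call $n$ an *alarm* and set $R_n=5M_n^2$, where $M_n=\max\{|v_n|,|v_{n-1}|\}$.

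**(i4)** Set

$$\tau_{n+1}=\begin{cases}\gamma\lambda_n,&\text{if $n$ is an alarm and }\lambda_n\ge1/\log t_n,\\[2pt]\min\Big\{\bar\lambda,\ \lambda_n\dfrac{\log t_n}{\log t_{n-1}}\Big\},&\text{otherwise.}\end{cases}\tag{2.6}$$

Each iteration uses one projection and one value of $A$, and no iterate is discarded. Step (i1), in the spirit of AdaGrad [1, 8], secures convergence. Steps (i3) and (i4) are responsible for the rate. The following theorem is our main result.

**Theorem 2.2.** *Assume (1.2) and (C1), and let Algorithm 2.1 be run with Procedure ER.*

*(a) The sequence $(x_n)$ converges in norm to $x_*$.*

*(b) Suppose also that $A$ is $L$-Lipschitz on some neighbourhood of $x_*$, with $L>0$, and put $\lambda_*=\min\{\bar\lambda,1/(2L)\}$. Then*

$$\liminf_{n\to\infty}\lambda_n\ge\gamma^2\lambda_*,\qquad t_n\zeta_{n+1}\to-aFx_*\ \text{ in norm},\tag{2.7}$$

*and consequently*

$$\limsup_{n\to\infty}\,n\operatorname{Res}(x_n)\le\frac{a|Fx_*|}{\gamma^2\lambda_*}.\tag{2.8}$$

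The proof is in Section 5.2.

**Remark 2.2.** Suppose that $\bar\lambda\ge1/(2L)$ in (b). For $\gamma\ge0.92$, the step-sizes eventually exceed $(\sqrt2-1)/L$, although $L$ is unknown and only local. For $Q\equiv x_0$ we have $x_*=P_Sx_0$, and the bound in (2.8) is $2a\gamma^{-2}L\operatorname{dist}(x_0,S)$. The factor $2a\gamma^{-2}$ can be taken arbitrarily close to $2$.

If $x_*$ is interior to $C$ and $Fx_*\ne0$, then (2.7) shows that $\operatorname{Res}(x_n)$ is of exact order $1/n$. The limit in (2.7) also indicates how to do better: a second copy of the iteration, anchored at $x_n$, has no such leading term.

**Corollary 2.1.** *Assume (1.2) and (C1). Equip $H\times H$ with the squared norm $|x|^2+\frac{1-\rho^2}2|z|^2$, and put $\rho'=\sqrt{(1+\rho^2)/2}$. Apply Algorithm 2.1 and Procedure ER, with $\rho'$ in place of $\rho$, to*

$$\mathbf C=C\times C,\qquad\mathbf A(x,z)=(Ax,Az),\qquad\mathbf Q(x,z)=(Qx,x).$$

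*Denote the iterates by $(x_n,z_n)$. Then $z_n\to x_*$ in norm. If $A$ is Lipschitz on some neighbourhood of $x_*$, then*

$$\operatorname{Res}(z_n)=o(1/n).$$

*Proof.* The operator $\mathbf A$ satisfies (1.2), its solution set is $S\times S$, and $\mathbf Q$ is $\rho'$-Lipschitz. Projections and normal cones of product sets act componentwise. The fixed point of $P_{S\times S}\circ\mathbf Q$ is therefore $(x_*,x_*)$, and Theorem 2.2(a) gives the convergence.

If $A$ is Lipschitz near $x_*$, then $\mathbf A$ is Lipschitz near $(x_*,x_*)$. Since $(I-\mathbf Q)(x_*,x_*)=(Fx_*,0)$, the second component of the limit in (2.7) gives $t_n\operatorname{Res}(z_{n+1})\to0$. The first part of (2.7) gives $\liminf t_n/n>0$. □

**Remark 2.3.** An iteration in Corollary 2.1 costs two projections onto $C$ and two values of $A$. Our rates are asymptotic: unlike the $O(1/n)$ bounds in [6, 19, 20], they come with no estimate of the index from which they take effect.

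## 3. Preliminaries and estimates

Below, $K$ and $c$ denote positive constants that may change from line to line. They may depend on the problem and on the trajectory, but not on the running indices.

### 3.1. Preliminaries

We use Rockafellar's theorem [17] that a monotone operator is locally bounded at each interior point of its domain. In particular, $A$ is bounded near each point of $H$.

**Lemma 3.1.** *(a) For all $y\in H$,*

$$|Ay|\le K\big(1+|y-x_*|+\langle Ay-Ax_*,y-x_*\rangle\big).$$

*(b) Let $(u_k)\subset C$ be bounded, with $\limsup_k\langle Az,u_k-z\rangle\le0$ for every $z\in C$. Then $\langle Ax_*,u_k-x_*\rangle\to0$ and $\liminf_k\langle Fx_*,u_k-x_*\rangle\ge0$.*

*Proof.* (a) Choose $r,M>0$ such that $|Az|\le M$ for $|z-x_*|\le r$. If $Ay\ne0$, monotonicity between $y$ and $z=x_*+rAy/|Ay|$ gives

$$r|Ay|\le\langle Ay,y-x_*\rangle+M(|y-x_*|+r).$$

The claim follows because $|Ax_*|\le M$.

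(b) For the first assertion, take $z=x_*$ and use $x_*\in S$. By Minty's lemma, every weak cluster point of $(u_k)$ lies in $S$. The second assertion then follows from (2.1). □

### 3.2. General estimates on the method

The first estimate adapts the computations of [12, 13] to a variable $\delta_n$. Put $f_n=\alpha_n^2|Fx_n|^2$ and

$$D_n=(1-\delta_n)|\dot x_{n+1}|^2+p_n^2+q_n^2.$$

Since $\delta_n|\dot x_{n+1}|^2\le2(p_n^2+q_n^2)$, we have $|\dot x_{n+1}|^2\le2D_n$ whenever $\delta_n\le1$.

**Lemma 3.2.** *Under (R1) and (R2), there are $c_0,K_0>0$ such that*

$$V_n(z):=|x_n-z|^2+\kappa q_{n-1}^2+K_0f_{n-1}+K_0\sum_{k\ge n}\sigma_k^2$$

*satisfies, for all $z\in C$ and $n\ge1$,*

$$V_{n+1}(z)+c_0D_n+2\lambda_n\langle Ay_n,y_n-z\rangle+2\alpha_n\langle Fx_n,x_n-z\rangle\le V_n(z)+2K_0f_n.\tag{3.1}$$

*Proof.* By (2.3),

$$|x_{n+1}-z|^2\le|x_n-z|^2-|\dot x_{n+1}|^2-2\langle\lambda_nAy_n+\alpha_nFx_n,x_{n+1}-z\rangle.$$

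We split

$$\langle Ay_n,x_{n+1}-z\rangle=\langle Ay_n,y_n-z\rangle+\langle\Delta_n,x_{n+1}-y_n\rangle+\langle Ay_{n-1},x_{n+1}-y_n\rangle.$$

As $\xi_n\in N_C(x_n)$,

$$\langle\xi_n,x_{n+1}-y_n\rangle=\langle\xi_n,x_{n+1}-x_n\rangle+\theta_n\langle\xi_n,x_{n-1}-x_n\rangle\le0.$$

Use (2.3) at the index $n-1$, together with $-\lambda_nv_{n-1}=\delta_n(y_n-x_n)$ and $\lambda_n\varepsilon_{n-1}=\delta_n\theta_n\alpha_{n-1}$. This gives

$$\begin{aligned}-2\lambda_n\langle Ay_{n-1},x_{n+1}-y_n\rangle&\le2\delta_n\langle y_n-x_n,x_{n+1}-y_n\rangle+2\theta_n\sqrt{f_{n-1}}\,q_n\\&=\delta_n|\dot x_{n+1}|^2-p_n^2-q_n^2+2\theta_n\sqrt{f_{n-1}}\,q_n.\end{aligned}$$

Put $c_0=\frac12(1-\kappa(1+\sqrt2))>0$. By (R2) and Young's inequality,

$$\begin{aligned}2\lambda_n|\Delta_n||x_{n+1}-y_n|&\le2\kappa(p_n+q_{n-1})q_n+2\sigma_nq_n\\&\le(1-2c_0)(p_n^2+q_n^2)+\kappa(q_{n-1}^2-q_n^2)+2\sigma_nq_n.\end{aligned}$$

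Also, $-2\alpha_n\langle Fx_n,\dot x_{n+1}\rangle\le2\sqrt{f_n}\,|\dot x_{n+1}|$. Since $(\theta_n)$ is bounded, there is $K_0$ such that

$$2\sigma_nq_n+2\theta_n\sqrt{f_{n-1}}\,q_n+2\sqrt{f_n}\,|\dot x_{n+1}|\le c_0D_n+K_0(\sigma_n^2+f_{n-1}+f_n).$$

Combining these inequalities gives (3.1). □

The second estimate concerns the velocity $v_n$. Set

$$d_n=v_n-v_{n-1},\qquad e_n=Ax_{n+1}-Ay_n+\varepsilon_n(Fx_{n+1}-Fx_n),$$

$$g_n=v_n+e_n=\zeta_{n+1}+\varepsilon_nFx_{n+1},\qquad W_n=|g_n|^2+|e_n|^2.$$

Note that $|v_n|^2\le2W_n$. The quantity $W_n$ is a regularized form of the potential used by Cai and Zheng [6] for (1.3).

**Lemma 3.3.** *For $n\ge1$, with $\phi_n=(\varepsilon_n-\varepsilon_{n-1})\langle Fx_n,v_n\rangle$,*

$$W_n\le W_{n-1}+2|e_n|^2-\tfrac12|d_n|^2-2\mu\alpha_n|v_n|^2+2\phi_n,\tag{3.2}$$

$$|v_n|\le|v_{n-1}|+|\Delta_n|+|\varepsilon_nFx_n-\varepsilon_{n-1}Fx_{n-1}|.\tag{3.3}$$

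*Proof.* We have

$$g_n-g_{n-1}=(\zeta_{n+1}-\zeta_n)+\varepsilon_n(Fx_{n+1}-Fx_n)+(\varepsilon_n-\varepsilon_{n-1})Fx_n.$$

Take the inner product with $v_n=-\dot x_{n+1}/\lambda_n$. Monotonicity of $A+N_C$ and strong monotonicity of $F$ give

$$\langle g_n-g_{n-1},v_n\rangle\le-\mu\alpha_n|v_n|^2+\phi_n.$$

On the other hand,

$$\begin{aligned}2\langle g_n-g_{n-1},v_n\rangle&=|g_n|^2-|e_n|^2-|g_{n-1}|^2+|d_n-e_{n-1}|^2\\&\ge W_n-W_{n-1}-2|e_n|^2+\tfrac12|d_n|^2,\end{aligned}$$

because $|d_n-e_{n-1}|^2+|e_{n-1}|^2\ge\frac12|d_n|^2$. This proves (3.2).

By (2.3), the inequality $\langle\xi_{n+1}-\xi_n,v_n\rangle\le0$ reads

$$|v_n|^2\le\langle v_{n-1}+\Delta_n+\varepsilon_nFx_n-\varepsilon_{n-1}Fx_{n-1},v_n\rangle,$$

which implies (3.3). □

## 4. Convergence analysis

### 4.1. Boundedness of the iterates

We use the notation

$$r_n=|x_n-x_*|,\qquad s_n=\langle Fx_*,x_n-x_*\rangle,\qquad G_n=\langle Ax_*,x_n-x_*\rangle\ge0,$$

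$$\Gamma_n=\langle Ay_n-Ax_*,y_n-x_*\rangle\ge0,\qquad E_n=V_n(x_*)+2\lambda_n\theta_nG_{n-1}\ge r_n^2.$$

**Lemma 4.1.** *Assume (R1), (R2) and $\alpha_n\to0$. Then $(x_n)$ and $(y_n)$ are bounded and, for $n\ge1$,*

$$E_{n+1}+c_0D_n+2\lambda_n\Gamma_n+2\alpha_n(\mu r_n^2+s_n)\le E_n+K\alpha_n^2,\tag{4.1}$$

$$\sum_{k=1}^n(D_k+\lambda_k\Gamma_k)\le K\Big(1+\sum_{k=1}^n\alpha_k\Big).\tag{4.2}$$

*Proof.* Take $z=x_*$ in (3.1). We have

$$\langle Ay_n,y_n-x_*\rangle=\Gamma_n+(1+\theta_n)G_n-\theta_nG_{n-1},\qquad\langle Fx_n,x_n-x_*\rangle\ge\mu r_n^2+s_n.$$

With (R1), this gives (4.1) with $2K_0f_n$ in place of $K\alpha_n^2$.

Now $|Fx_n|\le|Fx_*|+2r_n$, $|s_n|\le|Fx_*|r_n$ and $\alpha_n\to0$. Hence, for large $n$,

$$E_{n+1}+c_0D_n+\mu\alpha_nr_n^2\le E_n+K\alpha_n.$$

If $E_{n+1}>E_n$, then $r_n$ and $D_n$ are at most a fixed constant. The same is then true of $r_{n+1}$, $q_n$, $f_n$ and $G_n$, and so of $E_{n+1}$. Thus $E_{n+1}\le\max\{E_n,K\}$ for large $n$.

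It follows that $(x_n)$ and $(y_n)$ are bounded. Then $f_n\le K\alpha_n^2$, which gives (4.1), and summation gives (4.2). □

### 4.2. The step-sizes of Procedure ER

In the rest of Section 4 the parameters are those of Procedure ER.

**Lemma 4.2.** *Conditions (R1) and (R2) hold, and $\alpha_n\to0$. If $(\Delta_n)$ is bounded, then for $n\ge2$,*

$$U_n\le K\log n,\qquad\lambda_n^{-2}\le K(\log n)^4\Big(1+\sum_{k=0}^n|\Delta_k|^2\Big).\tag{4.3}$$

*Proof.* Clearly $\lambda_n\le\tau_n\le\bar\lambda$ and $\theta_0=1$. Since $t_{-1}\ge\max\{3,5\bar\lambda\}$, formula (2.6) gives

$$\frac12\le\theta_{n+1}\le\frac{\log t_n}{\log t_{n-1}}\le\frac65.$$

Hence $\lambda_n\theta_n\le\lambda_{n-1}\theta_n^2\le\frac32\lambda_{n-1}\le\lambda_{n-1}(1+\theta_{n-1})$, and (R1) holds.

By (2.4) and $U_n\le2U_{n-1}$,

$$\lambda_n\tau_n|\Delta_n|^2=\frac{U_n-U_{n-1}}{U_{n-1}^2}\le2\Big(\frac1{U_{n-1}}-\frac1{U_n}\Big).$$

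So (R2) holds with $\kappa=0$. Either $t_n\to\infty$ or $\lambda_n\to0$, and in both cases $\alpha_n\to0$.

Suppose that $(\Delta_n)$ is bounded. Squaring $\lambda_n^{-1}=\tau_n^{-1}+U_{n-1}^2\tau_n|\Delta_n|^2$ gives $\lambda_n^{-2}\le\tau_n^{-2}+KU_n^4|\Delta_n|^2$. By (2.6), $\tau_{n+1}^{-1}\le\max\{\lambda_n^{-1},2\log t_n\}$. Induction yields

$$\lambda_n^{-2}\le\bar\lambda^{-2}+4(\log t_n)^2+KU_n^4\sum_{k=0}^n|\Delta_k|^2.\tag{4.4}$$

Since $1-\delta_k\le\log(1/\delta_k)$ and $1/\delta_k=\theta_k\lambda_{k-1}/\lambda_k$, we also have

$$U_n\le1+\log(\bar\lambda/\lambda_n)+\log\log t_n.$$

As $t_n=O(n)$, inserting (4.4) gives $U_n\le K\log n+2\log U_n$ for $n\ge2$. Thus $U_n=O(\log n)$, and (4.4) gives (4.3). □

**Lemma 4.3.** *We have $t_n\to\infty$. Hence (V2) holds.*

*Proof.* Suppose that $\sum\lambda_n<\infty$. Then $\sum\alpha_n<\infty$, and (4.2) gives $\sum\lambda_n\Gamma_n<\infty$. By Lemma 3.1(a) and the boundedness of $(y_n)$, we get $\sum\lambda_n|Ay_n|<\infty$.

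Since $|\dot x_{n+1}|\le\alpha_n|Fx_n|+\lambda_n|Ay_n|$, the sequence $(x_n)$ converges in norm, and so does $(y_n)$. Local boundedness of $A$ shows that $(\Delta_n)$ is bounded. Then (4.3) gives $\lambda_n\ge c\,n^{-1/2}(\log n)^{-2}$, which contradicts $\sum\lambda_n<\infty$. □

### 4.3. Frequency of the alarms

In Sections 4.3 and 4.4 we assume that $x_n\to x_*$ and that $A$ is $L$-Lipschitz near $x_*$. The convergence is proved in Section 5.1, which does not use these two sections.

Fix $\lambda'\in(0,\lambda_*)$, and put $\beta_n=\lambda_n/t_n$. Then $\alpha_n=a\beta_n$ and $\beta_n\to0$. We have

$$x_{n+1}-y_n=-\lambda_nd_n+\omega_nv_{n-1},\qquad y_n-y_{n-1}=-(\lambda_{n-1}+\tau_n)v_{n-1}+\tau_{n-1}v_{n-2}.$$

Hence, for large $n$,

$$|e_n|\le L\lambda_n|d_n|+L\omega_n|v_{n-1}|+2\alpha_n|v_n|,\qquad|\Delta_n|\le3L\bar\lambda M_{n-1}.\tag{4.5}$$

Given $\omega_*>0$, call $n$ *regular* if $\lambda_n\le\lambda'$ and $\omega_n\le\omega_*$.

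**Lemma 4.4.** *There are $\omega_*>0$ and $n_0$ such that every interval of regular indices beyond $n_0$ contains at most one alarm.*

*Proof.* Since $L\lambda'<1/2$, it follows from (4.5) that there are $c_1,K_1>0$ such that, for large $n$ with $\lambda_n\le\lambda'$,

$$(2+c_1)|e_n|^2\le\tfrac12|d_n|^2+K_1\big(\omega_n^2|v_{n-1}|^2+\alpha_n^2|v_n|^2\big).$$

Choose $\omega_*\le1/(2K_1)$ with $2L\lambda'+L\omega_*<1$. For large regular $n$, (3.2) and $|v_{n-1}|^2\le2W_{n-1}$ give

$$W_n+(2a\mu\beta_n-K_1\alpha_n^2)|v_n|^2+c_1|e_n|^2\le(1+\omega_n)W_{n-1}+2\phi_n.$$

As $b<2a\mu$, we can choose $\eta>0$ with $b(1+\eta)<2a\mu$. We have

$$W_n\le(1+\eta)|v_n|^2+(2+1/\eta)|e_n|^2,\qquad(t_n/t_{n-1})^b=1+(b+o(1))\beta_n.$$

Therefore, for large regular $n$,

$$W_n\le(t_{n-1}/t_n)^b\big[(1+\omega_n)W_{n-1}+2\phi_n\big].\tag{4.6}$$

For such $n$, (4.5) also gives $|e_n|\le M_n$, so that $W_n\le5M_n^2$.

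Thus $W_n\le R_n$ at a large regular alarm. If $W_{n-1}\le R_{n-1}$ and $n$ is large and regular, then (2.5) and (4.6) give $|v_n|^2\le2W_n\le2\widehat R_n$. So $n$ is not an alarm, and $W_n\le R_n$. The lemma follows by induction. □

We keep this $\omega_*$. Put $j_n=\omega_n+1$ if $n$ is an alarm, and $j_n=\omega_n$ otherwise.

**Lemma 4.5.** *For all sufficiently large $m$ and all $n>m$,*

$$\sum_{k=m+1}^nj_k\le K\Big(1+\frac{\log(t_n/t_m)}{\log t_m}\Big).\tag{4.7}$$

*Proof.* Let $\Omega_k=\omega_k+(\lambda_k-\tau_{k+1})^+$ be the total decrease along $\tau_k,\lambda_k,\tau_{k+1}$. Then $\tau_{k+1}=\tau_k-\Omega_k+(\tau_{k+1}-\lambda_k)^+$, and (2.6) gives

$$(\tau_{k+1}-\lambda_k)^+\le\bar\lambda\log\frac{\log t_k}{\log t_{k-1}}.$$

Summing, we obtain

$$\sum_{k=m+1}^n\Omega_k\le\bar\lambda\Big(1+\log\frac{\log t_n}{\log t_m}\Big)\le\bar\lambda\Big(1+\frac{\log(t_n/t_m)}{\log t_m}\Big).\tag{4.8}$$

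This bounds the sum of the $\omega_k$.

Take $m\ge n_0$ with $1/\log t_m\le\lambda'/2$, and let $k<k'$ be consecutive alarms in $(m,n]$. By Lemma 4.4, some $i\in[k,k']$ is not regular. There are three cases.

- If $\omega_i>\omega_*$, then $\Omega_i>\omega_*$.
- If $\lambda_i>\lambda'$ and $\lambda_{k'}<\lambda'/2$, then $\Omega_i+\dots+\Omega_{k'}\ge\lambda_i-\lambda_{k'}>\lambda'/2$.
- If $\lambda_{k'}\ge\lambda'/2$, then $\tau_{k'+1}=\gamma\lambda_{k'}$, so $\Omega_{k'}\ge(1-\gamma)\lambda'/2$.

In every case, $\Omega_k+\dots+\Omega_{k'}\ge\min\{\omega_*,(1-\gamma)\lambda'/2\}$. Each index belongs to at most two intervals $[k,k']$. Hence (4.8) also bounds the number of alarms in $(m,n]$, up to a constant factor. □

### 4.4. Decay of the velocity

**Lemma 4.6.** *We have $t_n|v_n|\to0$.*

*Proof.* Put $Z_n=t_n^2R_n$. By (i3), $t_n^2|v_n|^2\le2Z_n$ for all $n$, so it suffices to prove that $Z_n\to0$. Let $\eta=(b-2)/4>0$ and

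$$\pi_n=(t_{n-1}/t_n)^{2\eta}=(1-\beta_n)^{2\eta}.$$

(A) *Indices that are not alarms.* We have $\phi_n=a\langle Fx_n,\dot x_{n+1}\rangle/(t_nt_{n-1})$. So (2.5) becomes

$$Z_n=\pi_n^2(1+\omega_n)Z_{n-1}+2a(1-\beta_n)^{b-1}\langle Fx_n,\dot x_{n+1}\rangle.\tag{4.9}$$

The last term tends to zero. Hence

$$Z_n\le KZ_{n-1}+o(1),\qquad Z_{n-1}\le2Z_n+o(1).\tag{4.10}$$

More precisely, since $Fx_n\to Fx_*$, that term equals $2a(s_{n+1}-s_n)+o(1)|\dot x_{n+1}|$. Moreover,

$$|\dot x_{n+1}|=\beta_nt_n|v_n|\le\beta_n\sqrt{2Z_n}\le K\beta_n(1+Z_{n-1}).$$

Because $\pi_n-\pi_n^2\sim2\eta\beta_n$, the resulting error $o(\beta_n)Z_{n-1}$ can be absorbed in (4.9). For large $n$ we get

$$Z_n\le\pi_n(1+\omega_n)Z_{n-1}+2a(s_{n+1}-s_n)+o(\beta_n).\tag{4.11}$$

(B) *Alarms.* For every $k$ we have $t_k^2M_k^2\le KZ_k+o(1)$. At an alarm this holds by definition. At other indices it follows from $t_i^2|v_i|^2\le2Z_i$ for $i=k-1,k$ and from the second inequality in (4.10). Also,

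$$t_n(\varepsilon_nFx_n-\varepsilon_{n-1}Fx_{n-1})=a\Big(Fx_n-\frac{t_n}{t_{n-1}}Fx_{n-1}\Big)\to0.$$

So (3.3) and (4.5) give $t_nM_n\le Kt_{n-1}M_{n-1}+o(1)$. Consequently, at an alarm $n$,

$$Z_n=5t_n^2M_n^2\le KZ_{n-1}+o(1).\tag{4.12}$$

(C) *A common recursion.* Recall that $s_n\to0$, that $\pi_n\to1$, and that $j_n\ge1$ at alarms. By (4.11) and (4.12), there is $K_2\ge1$ such that, for all large $n$,

$$Z_n\le\pi_n\exp(K_2j_n)Z_{n-1}+2a(s_{n+1}-s_n)+o(\beta_n+j_n).$$

Put $Y_n=Z_n-2as_{n+1}$. Since $(j_n)$ is bounded, $\pi_n\exp(K_2j_n)-1=O(\beta_n+j_n)$. Hence, given $\epsilon>0$, there is $m$ such that

$$Y_n\le\pi_n\exp(K_2j_n)Y_{n-1}+\epsilon(\beta_n+j_n)\qquad(n>m).$$

By (4.7), for all large $k$ and all $n\ge k$,

$$\prod_{i=k+1}^n\pi_i\exp(K_2j_i)\le K\Big(\frac{t_k}{t_n}\Big)^{2\eta-K/\log t_k}\le K\Big(\frac{t_k}{t_n}\Big)^{\eta}.$$

Enlarging $m$ if necessary, we obtain, with $K$ independent of $\epsilon$ and $m$,

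$$Y_n\le K\Big(\frac{t_m}{t_n}\Big)^\eta|Y_m|+K\epsilon\sum_{k=m+1}^n\Big(\frac{t_k}{t_n}\Big)^\eta(\beta_k+j_k).$$

Group the indices according to $2^{-i-1}<t_k/t_n\le2^{-i}$. Each nonempty group is an interval $(k_1,k_2]$ with $t_{k_2}/t_{k_1}\le3$. On it, $\sum\beta_k\le\log3$, and $\sum j_k\le K$ by (4.7). The last sum is therefore at most $K\sum_{i\ge0}2^{-i\eta}$.

Thus $\limsup Y_n\le K\epsilon$ for every $\epsilon>0$. Since $Z_n\ge0$ and $Z_n-Y_n\to0$, we conclude that $Z_n\to0$. □

## 5. Proofs of Theorems 2.1 and 2.2

### 5.1. Proof of Theorem 2.1

In both regimes $\alpha_n\to0$, so Lemma 4.1 applies. It suffices to prove that $E_n\to0$. Then $x_n\to x_*$, and $y_n\to x_*$ because $(\theta_n)$ is bounded.

(A) *The case (V1).* Fix $\epsilon>0$. We claim that there is $k\ge1$ such that, for all $n\ge k$,

$$E_{n+1}\ge\epsilon\quad\Longrightarrow\quad E_{n+1}\le E_n-\alpha_n/k.\tag{5.1}$$

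Otherwise there are $n_k\ge k$ with $E_{n_k+1}\ge\epsilon$ and $E_{n_k}-E_{n_k+1}<\alpha_{n_k}/k$. Along $n=n_k$, (4.1) gives

$$c_0D_n+2\lambda_n\Gamma_n+2\alpha_n(\mu r_n^2+s_n)\le\alpha_n(1/k+K\alpha_n).\tag{5.2}$$

Here $(\lambda_n)$ and $(\delta_n)$ are bounded away from zero. So $\Gamma_n$, $v_n$, $y_n-x_n$ and $x_{n+1}-y_n$ tend to zero along this sequence. By Lemma 3.1(a), $(Ay_{n_k})$ is bounded. For $z\in C$, monotonicity and (2.3) give

$$\langle Az,y_n-z\rangle\le\langle Ay_n,y_n-x_{n+1}\rangle+\langle v_n-\varepsilon_nFx_n,x_{n+1}-z\rangle,$$

and the right side tends to zero along $(n_k)$.

Lemma 3.1(b), applied to $(x_{n_k})$, yields $\liminf s_{n_k}\ge0$. Then (5.2) gives $r_{n_k}\to0$. Together with $D_{n_k}\to0$, this implies $E_{n_k+1}\to0$, a contradiction. So (5.1) holds.

Since $\sum\alpha_n=\infty$, (5.1) forces $E_n<\epsilon$ for some $n\ge k$. By (5.1) again, the same is true at all later indices.

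(B) *The case (V2).* Here $\sum_{k\le n}\alpha_k\le a\log(t_n/t_{-1})$. Summing (3.1) and using (4.2), we obtain, uniformly for $z$ in bounded subsets of $C$,

$$\sum_{k=1}^n\lambda_k\langle Az,y_k-z\rangle\le O(\log t_n),\qquad\sum_{k=1}^nD_k=O(\log t_n).\tag{5.3}$$

By the Cauchy–Schwarz inequality,

$$\sum_{k=1}^n\lambda_k|y_k-x_k|=\sum_{k=1}^n\sqrt{\lambda_k\tau_k}\,p_k=O\big(\sqrt{t_n\log t_n}\big)=o(t_n).$$

Thus the averages $t_n^{-1}\big(t_0x_0+\sum_{k=1}^n\lambda_kx_k\big)\in C$ satisfy the hypothesis of Lemma 3.1(b). It follows that

$$\sum_{k=1}^n\lambda_kG_k=o(t_n),\qquad-\sum_{k=1}^n\lambda_ks_k\le o(t_n).\tag{5.4}$$

Multiply (4.1) by $t_n$. Since $2a\mu\ge1$,

$$t_nE_{n+1}\le t_{n-1}E_n+\lambda_n(E_n-r_n^2)-2a\lambda_ns_n+K\lambda_n\alpha_n.$$

The definition of $E_n$ and the inequality $\lambda_n\le\theta_n\lambda_{n-1}$ give

$$\lambda_n(E_n-r_n^2)\le Kq_{n-1}^2+K\lambda_{n-1}G_{n-1}+o(\lambda_n).$$

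Summing and using (5.3) and (5.4), we get $t_nE_{n+1}\le o(t_n)$. Hence $E_n\to0$. □

### 5.2. Proof of Theorem 2.2

Part (a) follows from Lemmas 4.2 and 4.3 and Theorem 2.1. Under the hypothesis of (b), the results of Sections 4.3 and 4.4 are therefore available for every $\lambda'\in(0,\lambda_*)$.

(A) *The limit of $t_n\zeta_{n+1}$.* Lemma 4.6 and (4.5) give $t_ne_n\to0$. Hence

$$t_n\zeta_{n+1}=t_n(v_n+e_n)-aFx_{n+1}\to-aFx_*.$$

(B) *The reductions in (2.4) are summable.* We have $|y_k-y_{k-1}|\le K(|\dot x_k|+|\dot x_{k-1}|)$ and $|\dot x_{k+1}|^2\le2D_k$. So (5.3) gives

$$\sum_{k\le n}|y_k-y_{k-1}|^2=O(\log n).$$

By the Lipschitz property near $x_*$, also $\sum_{k\le n}|\Delta_k|^2=O(\log n)$. Then (4.3) gives $t_n\ge c\,n(\log n)^{-5/2}$.

By Lemma 4.6 and (4.5), $|\Delta_n|=o(1/t_n)$. Consequently,

$$\log(1/\delta_n)\le\bar\lambda^2U_{n-1}^2|\Delta_n|^2=O\big(n^{-2}(\log n)^7\big).$$

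Thus $\prod_n\delta_n>0$ and $\omega_n\to0$. In particular, a large index $n$ is regular exactly when $\lambda_n\le\lambda'$.

(C) *The lower bound on the step-sizes.* Suppose that $\lambda_n\le\lambda'$ for all large $n$. By Lemma 4.4 there are only finitely many alarms. Moreover, $\tau_n=\lambda_n+\omega_n<\bar\lambda$ for large $n$. So (2.6) eventually gives

$$\frac{\lambda_{n+1}}{\log t_n}=\delta_{n+1}\,\frac{\lambda_n}{\log t_{n-1}}.$$

Since $\prod_n\delta_n>0$ and $t_n\to\infty$, we get $\lambda_n\to\infty$, which is impossible. Hence $\lambda_k>\lambda'$ for infinitely many $k$.

For large $n$, let $k(n)$ be the last such index not exceeding $n$. Then $k(n)\to\infty$. The indices in $(k(n),n]$ are regular, so $[k(n),n]$ contains at most two alarms. We have $\lambda_{i+1}\ge\gamma\delta_{i+1}\lambda_i$ at an alarm $i$, and $\lambda_{i+1}\ge\delta_{i+1}\lambda_i$ at any other index. Therefore

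$$\lambda_n\ge\gamma^2\lambda'\prod_{i>k(n)}\delta_i,$$

and $\liminf\lambda_n\ge\gamma^2\lambda'$. Letting $\lambda'\uparrow\lambda_*$ completes the proof of (2.7).

Finally, $\liminf t_n/n\ge\gamma^2\lambda_*$ and $\operatorname{Res}(x_n)\le|\zeta_n|$, so (2.8) follows from (A). □
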